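# Primal-Dual Newton Steps from the Central Path of *p*-Cone Optimization Problems: A Threshold at $p=(3+\sqrt5)/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Alizadeh showed that the Newton (tangent) step from the central path over $n$ ice cream cones stays feasible for a length of order $1/\sqrt n$. They left open the case of their equations for $p$-cones. We show that for $p>2$ this bound holds on average along the path, independently of the cone dimensions, if and only if $p<(3+\sqrt5)/2$. For every $p>(3+\sqrt5)/2$ we construct problems over a single $p$-cone on which exponentially many steps, each taken from the exact central path, are needed to halve the duality gap.

## 1 Introduction

A primal–dual interior point method relaxes the complementarity conditions and applies Newton's method to the result. Adler and Alizadeh [AA95] carried this out for semidefinite programming and for products of $n$ ice cream cones. In the latter case they proved that the Newton step from a central point is feasible up to length $1/\sqrt{2n}$, whatever the dimensions of the cones. Complete polynomial algorithms with these directions came later [Mon98, MT00]. The report [AA95] also gives relaxed complementarity equations for $p$-cones, its system (22), and leaves their analysis open.

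Problems over $p$-cones can be solved in polynomial time using self-concordant barriers [NN94, XY00]. For $p>2$, every such barrier on a $p$-cone of dimension $k+1$ has parameter $\Omega(k^{1-2/p})$, and a nearly linear parameter if it is sign symmetric [BCLL18]; see also [PH26]. These bounds do not apply to system (22), whose barrier is not self-concordant.

Exponentially complicated paths are known in other settings. Piecewise linear regularization paths may have exponentially many pieces [GJM12, MY12]. Self-concordant central paths may require exponentially many steps [ABGJ18, AGV22], but only over a doubly exponential range of the duality gap.

In this work we determine the exponents $p>2$ to which the step bound extends. At individual points it fails for all of them, for a simple reason (Section 3.3). The behavior along the path changes at
$$p_*=\frac{3+\sqrt5}{2}=2.618\ldots$$

- For $p>p_*$ there are problems with one cone and data of polynomial size on which every step is exponentially short while the gap falls from $1$ to $1/2$. This includes $p=4$, where the equations are polynomial.
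- For $p=p_*$ the steps can be arbitrarily short throughout the same range.
- For $2<p<p_*$ the bound $\Omega(1/\sqrt n)$ holds on average, with a constant depending only on $p$.

As in [AA95], all steps start exactly on the central path. We do not count the work of returning to the path, and we make no claim about iterates off it.

The construction is modeled on frequency multiplication in networks of nonlinear resistors, whose efficiency was studied by Page [Pag56]. It also uses the classical embedding of Euclidean space in $L_p$. The positive result uses a level crossing estimate in the spirit of $L^p$-dissipativity inequalities [CM21]. We prove that estimate in full, but it is only a tool and we claim no novelty for it.

**Notation:**

Throughout, $p>2$ is fixed, $1/p+1/q=1$, and $\theta=q-1=1/(p-1)$. Note that $p-2-\theta$ has the sign of $p-p_*$. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences.

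We write $\mathbf x=(x_0,\bar{\mathbf x})$, and $\mathbf x\ge_p\mathbf 0$ means $x_0\ge\|\bar{\mathbf x}\|_p$. We identify $\mathbb C$ with $\mathbb R^2$. The mutually inverse functions
$$\phi(s)=\operatorname{sgn}(s)|s|^{p-1},\qquad \psi(s)=\operatorname{sgn}(s)|s|^{\theta}$$
act on vectors entrywise. We use the standard inequalities
$$c(|a|^{p-2}d^2+|d|^p)\le |a+d|^p-|a|^p-p\phi(a)d\le C(|a|^{p-2}d^2+|d|^p),\tag{1}$$
$$|a+d|^q-|a|^q-q\psi(a)d\le C|a|^{q-2}d^2\qquad(a\ne0).\tag{2}$$
To verify them, scale to $a=1$ and compare the two sides as $d\to0$ and $|d|\to\infty$.

## 2 Complementary slackness

Let $\mathbf x$ and $\mathbf z$ consist of $n$ blocks of arbitrary sizes, and consider the pair
$$\begin{array}{ll}\min&\mathbf c^T\mathbf x\\ \text{s.t.}&A\mathbf x=\mathbf b\\ &\mathbf x_i\ge_p\mathbf 0,\quad i=1,\dots,n\end{array}\qquad\begin{array}{ll}\max&\mathbf b^T\mathbf y\\ \text{s.t.}&A^T\mathbf y+\mathbf z=\mathbf c\\ &\mathbf z_i\ge_q\mathbf 0,\quad i=1,\dots,n.\end{array}\tag{3}$$
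We always assume that both problems are strictly feasible and that $A$ has full row rank.

The relaxed complementarity conditions for each block, with the block index omitted, are
$$\mathbf x^T\mathbf z=\mu,\qquad z_0\,\phi(\bar{\mathbf x})+x_0^{p-1}\bar{\mathbf z}=\mathbf 0.\tag{4}$$
This is system (22) of [AA95], with the signs $x_jz_j\le0$ obtained in the proof of its Lemma 2.3. The *central path* consists of the strictly feasible triples $(\mathbf x,\mathbf y,\mathbf z)$ satisfying (4) in every block for a common $\mu>0$. The duality gap at such a point is $n\mu$.

## 3 Primal-dual steps over *p*-cones

### 3.1 The logarithmic barrier

On the interior of a $p$-cone put
$$F(\mathbf x)=-\tfrac1p\ln\left(x_0^p-\|\bar{\mathbf x}\|_p^p\right).$$
This function is $C^2$. Its Hessian is singular when an entry of $\bar{\mathbf x}$ vanishes, so no multiple of it is self-concordant. For several blocks, $F$ denotes the sum over the blocks.

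**Lemma 3.1** *For interior $\mathbf x$, the only solution of (4) is $\mathbf z=-\mu\nabla F(\mathbf x)$. For each $\mu>0$ there is exactly one central point. It depends continuously on $\mu$, and its primal part minimizes $\mathbf c^T\mathbf x+\mu F(\mathbf x)$ subject to $A\mathbf x=\mathbf b$.*

**Proof:** Eliminating $\bar{\mathbf z}$ from (4) gives, in each block,
$$\mathbf z=\frac{\mu\,(x_0^{p-1},-\phi(\bar{\mathbf x}))}{x_0^p-\|\bar{\mathbf x}\|_p^p}=-\mu\nabla F(\mathbf x),$$
which is interior to the $q$-cone. Thus the central points are the KKT points of the barrier problem.

In one block we have $x_0=\|(e^{-F},\bar{\mathbf x})\|_p$. By Minkowski's inequality, the homogeneous function $e^{-F}$ is superadditive, and strictly so on nonproportional vectors. Hence $F$ is strictly convex.

On the feasible set, $\mathbf c^T\mathbf x$ differs by a constant from $\mathbf x^T\mathbf z^\circ$, where $\mathbf z^\circ$ is strictly dual feasible. The sublevel sets of the barrier problem are therefore compact, locally uniformly in $\mu$. Existence, uniqueness and continuity follow. ∎

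Call a function of one variable *tame* if it is continuous and, after finitely many points are removed, it is $C^1$ and monotone on each remaining interval. Tame functions are locally absolutely continuous.

The real exponential field is o-minimal [Wil96], so every continuous function of one variable definable in it is tame [vdD98, Chapters 3 and 7]. This covers the coordinates of the central path and all continuous functions formed from them below using powers, exponentials and logarithms.

### 3.2 The Newton iteration

Let $\mathcal Z$ and $\mathcal X$ be the Jacobians of the left sides of (4) with respect to $\mathbf x$ and $\mathbf z$. Let $\mathbf e$ equal $(1,\mathbf 0)$ in each block. At a central point, the Newton system aimed at zero gap is
$$A\Delta\mathbf x=\mathbf 0,\qquad A^T\Delta\mathbf y+\Delta\mathbf z=\mathbf 0,\qquad \mathcal Z\Delta\mathbf x+\mathcal X\Delta\mathbf z=\mu\mathbf e.\tag{5}$$
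Aiming at another value of $\mu$ only rescales the solution.

By Lemma 3.1, $\mathcal X$ is nonsingular and the residual of (4) equals $\mathcal X(\mathbf z+\mu\nabla F)$. On the path this gives $\mathcal Z=\mu\mathcal X\nabla^2F$. Therefore (5) is nonsingular exactly when $\nabla^2F$ is positive definite on $\ker A$.

The path is differentiable at all but finitely many $\mu$, including every $\mu$ at which (5) is nonsingular. Wherever it is differentiable,
$$(\Delta\mathbf x,\Delta\mathbf y,\Delta\mathbf z)=\mu\,\frac{d}{d\mu}(\mathbf x,\mathbf y,\mathbf z)$$
solves (5). We use this solution also when (5) is singular. Define
$$\alpha(\mu)=\max\{\alpha:\ \mathbf x-\alpha\Delta\mathbf x\text{ and }\mathbf z-\alpha\Delta\mathbf z\text{ are feasible}\}.$$
Since $\Delta\mathbf x^T\Delta\mathbf z=0$, a step of length $\alpha$ multiplies the gap by $1-\alpha$. In particular $0<\alpha(\mu)\le1$.

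We can now state the results.

**Theorem 3.1**

1. *Let $p>p_*$. For every sufficiently large $k$ there is a problem (3) over one $p$-cone in $\mathbb R^{k+1}$, with rational data of encoding length $O(k^2)$, such that for all $\mu\in[\frac12,1]$ the system (5) is nonsingular and*
$$\alpha(\mu)\le2^{-ck}.$$
*Separate step lengths do not help: for these $\mu$, if $\hat{\mathbf x}=\mathbf x-\alpha\Delta\mathbf x$ is feasible with $\alpha\ge0$, and $\hat{\mathbf z}$ is any dual feasible slack, then $\hat{\mathbf x}^T\hat{\mathbf z}\ge\mu-2^{-ck}$.*

2. *Let $p=p_*$. For every $\epsilon>0$ there is a problem over one $p$-cone such that (5) is nonsingular and $\alpha(\mu)\le\epsilon$ for all $\mu\in[\frac12,1]$.*

**Theorem 3.2** *Let $2<p<p_*$. For every problem (3), and all $\mu_1,\mu_2>0$ with $\ln(\mu_2/\mu_1)\ge1/\sqrt n$,*
$$\left(\frac1{\ln(\mu_2/\mu_1)}\int_{\mu_1}^{\mu_2}\frac1{\alpha(\mu)^{p}}\,\frac{d\mu}\mu\right)^{1/p}\le C\sqrt n.$$

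To express these as iteration counts, let an *iteration* be a feasible Newton step followed by an exact return to the central point with the same gap. Thus $\mu_{l+1}=(1-\alpha_l)\mu_l$ with $0\le\alpha_l\le\alpha(\mu_l)$.

**Corollary 3.1**

1. *For $p>p_*$, on the problems of Theorem 3.1, every choice of step lengths needs $2^{\Omega(k)}$ iterations to bring $\mu$ from $1$ to $\frac12$.*

2. *For $2<p<p_*$, start at a point $\mu_0$ where the path is differentiable, and choose each $\alpha_l$ uniformly at random in $[\alpha(\mu_l)/4,\alpha(\mu_l)/2]$. For $0<\epsilon<1$, the expected number of iterations to reach $\mu\le\epsilon\mu_0$ is at most*
$$C\left(\sqrt n\,\ln\frac1\epsilon+\ln\ln\frac3{\alpha(\mu_0)}\right).$$

### 3.3 Behavior at a single central point

The average in Theorem 3.2 cannot be replaced by a pointwise bound. For $r>0$ consider
$$\min\{x_0:\ rx_0-x_1=r,\ x_0\ge|x_1|\}.$$
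The point $\mathbf x=\mathbf z=(1,0)$ is central for $\mu=1$. Since $\phi'(0)=0$, the solution of (5) there is $\Delta\mathbf x=(1,r)$, $\Delta\mathbf z=\mathbf 0$. Hence $\alpha(1)=1/(1+r)$.

A coordinate near zero can thus move very fast. To prove Theorem 3.1 we must sustain such motion over a whole interval of $\mu$. We do so with a small vector that rotates rapidly.

### 3.4 Proof of Theorem 3.1 for $p>p_*$

#### 3.4.1 From fast rotation to short steps

Let $N(u)=|u|^p$ on $\mathbb C$. Call $V:\mathbb C\to\mathbb R$ *$\epsilon$-round* if it is positively homogeneous of degree $p$ and, away from $0$, it is $C^2$ with
$$(1-\epsilon)\nabla^2N\preceq\nabla^2V\preceq(1+\epsilon)\nabla^2N.$$
Euler's identities then give $|V-N|\le\epsilon N$ and $|\nabla V-\nabla N|\le C\epsilon|u|^{p-1}$.

A *power sum* is a function $\Phi=\|T(\cdot)\|_p^p$, where $T$ is an injective linear map with a rational matrix. For a power sum in variables $(u,w)\in\mathbb C\times\mathbb R^d$, set
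$$w(u)=\arg\min_w\Phi(u,w),\qquad V(u)=\Phi(u,w(u)),\qquad \pi(u)=T(u,w(u)).$$
The map $\pi$ is homogeneous of degree one. We call $\Phi$ an *$(\epsilon,S)$-gear* if:

- (G1) $\nabla^2\Phi(u,w(u))\succ0$ for $u\ne0$, so that $\pi$ is $C^1$ there;
- (G2) $V$ is $\epsilon$-round;
- (G3) $\|\frac d{dt}\pi(e^{\mathrm it})\|_p\ge S$ for all real $t$.

**Lemma 3.2** *There are $\epsilon_0\in(0,\frac12]$ and $C_0$, depending only on $p$, with the following property. Take an $(\epsilon_0,S)$-gear and a number $\delta$ with $C_0/S\le\delta\le\epsilon_0$. Then*
$$\min\left\{x_0-\tfrac12\operatorname{Re}u:\ \bar{\mathbf x}=T(u,w),\ \operatorname{Im}u=\delta,\ \mathbf x\ge_p\mathbf 0\right\}\tag{6}$$
*is a problem of the form (3). For every $\mu\in[\frac12,1]$:*

- *the system (5) is nonsingular;*
- *every feasible primal step has length at most $C/(\delta S)$;*
- *after such a step, the gap with any dual feasible point is at least $\mu-C\delta-C/(\delta S)$.*

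**Proof:** Since $T$ is injective, $u$ is a linear function of $\bar{\mathbf x}\in\operatorname{range}T$. So (6) is a problem in $\mathbf x$ alone, and we write its equations without redundancy. It is strictly feasible because $x_0$ may be taken large.

By (G2), the functional $-\frac12\operatorname{Re}u$ has norm at most $2^{1/p}/2<1$ on $\operatorname{range}T\subset\ell_p$. A Hahn–Banach extension $\bar{\mathbf z}$ gives the strictly feasible dual slack $(1,\bar{\mathbf z})$.

*The path.* By Lemma 3.1, the central point has $\bar{\mathbf x}=\pi(s+\mathrm i\delta)$, where $(x_0,s)$ minimizes the convex function
$$x_0-\frac s2-\frac\mu p\ln\left(x_0^p-V(s+\mathrm i\delta)\right).\tag{7}$$
If $V=N$ and $\delta=0$, the minimizer is
$$x_0=\frac\mu{1-2^{-q}},\qquad s=2^{-\theta}x_0.$$
The Hessian of $F_1(x_0,s)=-\frac1p\ln(x_0^p-s^p)$ is positive definite for $0<s<x_0$. Indeed it is positive semidefinite, with determinant $(p-1)(x_0s)^{p-2}/(x_0^p-s^p)^2$.

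As $\epsilon_0\to0$, the function (7) converges in $C^2$ to this special case near the displayed segment, uniformly in $V$, $\delta$ and $\mu\in[\frac12,1]$. For small $\epsilon_0$, the implicit function theorem therefore gives
$$x_0+|x_0'|\le C,\qquad c\le s\le C,\qquad c\le s'\le C,$$
where primes denote $d/d\mu$.

*The step.* Write $s+\mathrm i\delta=re^{\mathrm it}$. Then $|r'|\le C$ and $|rt'|=\delta s'/r\ge c\delta$. Differentiating $\bar{\mathbf x}=r\pi(e^{\mathrm it})$, and using $\|\pi(e^{\mathrm it})\|_p\le2$, gives
$$\|\bar{\mathbf x}'\|_p\ge c\delta S-C.\tag{8}$$
Feasibility of $\mathbf x-\alpha\mu\mathbf x'$ implies $\alpha\mu(\|\bar{\mathbf x}'\|_p-|x_0'|)\le2x_0$. If $C_0$ is large, this yields $\alpha\le C/(\delta S)$.

*The gap.* The primal objective changes by $\alpha\mu|x_0'-s'/2|\le C\alpha$. Every dual feasible slack has $z_0=1$, since $x_0$ occurs in no equation. The vector $\mathbf x^*=(0,\pi(\mathrm i\delta))$ satisfies $A\mathbf x^*=\mathbf b$ and $\mathbf c^T\mathbf x^*=0$. Hence
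$$|\mathbf b^T\mathbf y|=|\mathbf z^T\mathbf x^*|\le2\delta$$
on the entire dual feasible set. This proves the bound on the gap.

*Nonsingularity.* We have $F(\mathbf x)=F_1(x_0,\|\bar{\mathbf x}\|_p)$, with $\nabla^2F_1\succ0$ and $\partial_sF_1>0$ at our point. Suppose $\mathbf h\in\ker A$ and $\mathbf h^T\nabla^2F\,\mathbf h=0$. By the chain rule and convexity of the norm, $h_0=0$ and the first two derivatives of $\|\cdot\|_p$ along $\bar{\mathbf h}$ vanish. So does the second derivative of $\|\cdot\|_p^p$. Since $\bar{\mathbf h}\in\operatorname{range}T$, property (G1) gives $\bar{\mathbf h}=\mathbf 0$. ∎

#### 3.4.2 One stage

The next lemma multiplies the frequency of a rotation by $M$ while shrinking its radius by a factor much smaller than $M$. It is the only place where $p>p_*$ is used.

**Lemma 3.3** *Let $p>p_*$. There are a function $G(u,w,v)$ on some space $\mathbb C\times\mathbb R^d\times\mathbb C$, a positive integer $M$, and $\rho\in\mathbb C$ with $M|\rho|\ge5$, such that:*

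*i. $G$ is an integral of functions $|\ell|^p$, with $\ell$ a real linear form, against a finite positive measure of compact support. It is positive away from the origin, and $\nabla^2G\succ0$ wherever $u\ne0$.*

*ii. We have $\min_{w,v}\,[G(u,w,v)+N(v)]=N(u)$. For $u=e^{\mathrm it}$, the unique minimizer has $v=\rho e^{\mathrm iMt}$.*

**Proof:** Let $\mathbb E$ denote the mean over the circle. For real periodic $f$ let $\hat f_j=\mathbb E[f(\tau)e^{-\mathrm ij\tau}]$.

*A source of high frequencies.* Let $f^*$ be the multiple of $\psi(\cos\tau)$ with $\hat f^*_1=1$. Its even coefficients vanish. It is absolutely continuous and satisfies $\cos\tau\,(f^*)'=-\theta\sin\tau\,f^*$, which gives
$$\hat f^*_{j+2}=-\frac{j-\theta}{j+2+\theta}\,\hat f^*_j.$$
Consequently, for odd $j\ge1$,
$$c\,j^{-1-\theta}\le(-1)^{(j-1)/2}\hat f^*_j\le C\,j^{-1-\theta}.\tag{9}$$
In particular, the Fourier series of $f^*$ converges uniformly.

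Now let $\hat f_1=1$ and $h=f-f^*$. Since $\phi(f^*)$ is a multiple of $\cos\tau$, we have $\mathbb E[\phi(f^*)h]=0$. As $\theta(p-2)=1-\theta$, inequality (1) gives
$$\mathbb E|f|^p-\mathbb E|f^*|^p\ge c\,\mathbb E\left[|\cos\tau|^{1-\theta}h^2+|h|^p\right].\tag{10}$$

*Collecting a band into one frequency.* Take an integer $m\ge2$, and let $J$ be the set of odd integers in $[m,3m]$. Put
$$P(f)=m^{1+2\theta}\sum_{j\in J}|\hat f_j|^2,\qquad B(f)=m^{1+2\theta}\sum_{j\in J}\hat f_j\hat f_{4m-j}.$$
By Cauchy–Schwarz, $|B|\le P$. By (9), all terms of $B(f^*)$ have the same sign, and
$$c\le|B(f^*)|\le P(f^*)\le C$$
independently of $m$. For each angle $\beta$,
$$Q_\beta(f,v)=P(f)+\operatorname{Re}\left(e^{-\mathrm i\beta}B(f)\right)+|v-e^{\mathrm i\beta}\hat f_1|^2$$
is a positive semidefinite quadratic form.

Let $\kappa=\eta m^{-2-\theta}$, where $\eta\in(0,1]$ will depend only on $p$. Choose $K\ge3m$ so large that the Fourier partial sum $f^*_K$ satisfies $\mathbb E|f^*_K|^p\le\mathbb E|f^*|^p+\kappa$. For real trigonometric polynomials $f$ of degree at most $K$, define
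$$G_0(f,v)=\mathbb E|f|^p+\kappa\,\mathbb E_\beta\,Q_\beta(f,v)^{p/2}.$$
As coordinates of $f$ we use $u=\hat f_1$ and the vector $w$ of its other real Fourier coordinates.

The $p$-th power of a Euclidean norm is a constant times the average of $|\langle a,\cdot\rangle|^p$ over unit vectors $a$. So $G_0$ has the integral form in part i, and it is clearly positive away from the origin. In particular it is $C^2$ and strictly convex.

If $u\neq0$, then $f$ has finitely many zeros, so the Hessian of $\mathbb E|f|^p$ is positive definite in $f$. The second term of $G_0$ is convex. Its second derivative in a direction $(0,v')$ is at least $\kappa p|v'|^2\,\mathbb E_\beta Q_\beta^{p/2-1}$, which is positive for $v'\ne0$. Thus $G_0$ satisfies part i.

*The size of the output.* Let $(f,v^\circ)$ minimize $G_0(f,v)+\kappa|v|^p$ subject to $\hat f_1=1$, and call the minimum $E$. Comparison with $(f_K^*,0)$ gives
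$$E\le\mathbb E|f^*|^p+C\kappa.$$
So the right side of (10) is at most $C\kappa$.

We bound $\mathbb Eh^2$ using the first term of (10) where $|\cos\tau|\ge1/m$. The remaining set has measure at most $1/m$, and there we use the second term and Hölder's inequality. Since $(1+\theta)/p=\theta$,
$$\mathbb Eh^2\le C\kappa m^{1-\theta}+C\kappa^{2/p}m^{-1+2/p}=C(\eta+\eta^{2/p})\,m^{-1-2\theta}.$$
Bessel's inequality now gives $P(h)\le C\eta^{2/p}$. Also
$$|B(f)-B(f^*)|\le2\sqrt{P(f^*)P(h)}+P(h).$$
We can therefore fix $\eta$, independently of $m$ and $K$, so that
$$c\le|B(f)|\le P(f)\le C.\tag{11}$$

With $P=P(f)$ and $B=B(f)$, the point $v^\circ$ minimizes the strictly convex function
$$v\mapsto\mathbb E_\beta\left(P+Y_\beta+|v-e^{\mathrm i\beta}|^2\right)^{p/2}+|v|^p,\qquad Y_\beta=\operatorname{Re}(e^{-\mathrm i\beta}B).$$
Its derivative at $v=0$ in the direction $B$ is
$$-p\,\mathbb E_\beta\left[(P+1+Y_\beta)^{p/2-1}Y_\beta\right].$$
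This is negative, because $Y_\beta$ is nonconstant with mean zero and $p>2$. So the minimizer is nonzero. It is a continuous function of $(P,B)$ alone, and (11) describes a compact set. Hence $|v^\circ|\ge c$, independently of $m$.

*The frequency of the output.* Put $M=4m+1$. Replace $f$ by $f(\cdot+t)$ and $v$ by $e^{\mathrm iMt}v$. This multiplies $u$ by $e^{\mathrm it}$, multiplies $B$ by $e^{4\mathrm imt}$, and turns $Q_\beta$ into $Q_{\beta-4mt}$. So it leaves $G_0$ unchanged.

Let $\lambda=(E/\kappa)^{1/p}$ and $G(u,w,v)=G_0(f,\lambda v)/E$. By this invariance and homogeneity, part ii holds with $\rho=v^\circ/\lambda$. Finally $E\le C$, so
$$M|\rho|\ge c\,m^{1-(2+\theta)/p}.$$
The exponent is positive because $p>p_*$. Take $m$ large. ∎

#### 3.4.3 A chain of stages

Fix $G$, $M$ and $\rho$ from Lemma 3.3. We must replace the integral by a finite sum, with an accuracy that does not depend on the number of stages.

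**Lemma 3.4** *For every $\epsilon>0$ there are power sums $\tilde G$ and $V_0$ such that, for every $L\ge1$,*
$$\Phi_L=\sum_{l=1}^L\tilde G(u_l,w_l,u_{l-1})+V_0(u_0)$$
*is an $(\epsilon,4^L/2)$-gear with $u=u_L$, all other variables being minimized out.*

**Proof:** We may assume that $\epsilon$ is small. Since $|\cdot|^p$ is $C^2$, we can approximate $G$ and $N$ in $C^2$ on their unit spheres by Riemann sums of $p$-th powers. Absorb the weights into the linear forms and perturb the coefficients to be rational.

For any $\eta>0$ this gives power sums $\tilde G$ and $V_0$ within $\eta$ of $G$ and $N$ in $C^2$ on those spheres, with
$$|\tilde G-G|\le\eta G,\qquad |V_0-N|\le\eta N.$$
Below, $o(1)$ refers to $\eta\to0$ and is uniform in $l$ and in $|u|=1$.

Define
$$V_l(u)=\min_{w,v}\left[\tilde G(u,w,v)+V_{l-1}(v)\right].$$
Let $\sigma_l(u)$ be the minimizer and $v_l(u)$ its $v$ component. Let $\sigma(u)$ and $v(u)$ be the corresponding objects in Lemma 3.3.

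By induction and part ii of that lemma, $|V_l-N|\le\eta N$ for all $l$. Thus, for $|u|=1$, the value of $G+N(v)$ at $(u,\sigma_l(u))$ is at most $(1+\eta)/(1-\eta)$. Compactness and uniqueness of the minimizer give
$$\sigma_l(u)=\sigma(u)+o(1).$$

Next we show by induction that every $V_l$ is $\epsilon$-round. This holds for $V_0$ when $\eta$ is small. Let $H$ be the Hessian of $G+N(v)$ at $(u,\sigma(u))$, and $H_l$ that of $\tilde G+V_{l-1}(v)$ at $(u,\sigma_l(u))$. If $V_{l-1}$ is $\epsilon$-round, then
$$\pm(H_l-H)\preceq\epsilon\,\nabla^2N(v(u))+o(1)I,$$
where the first term acts on the $v$ variables.

The matrices $\nabla^2G(u,\sigma(u))$, $|u|=1$, are uniformly positive definite. So for small $\eta$, independent of $l$, the term $o(1)I$ is at most $\epsilon\nabla^2G$. Hence
$$(1-\epsilon)H\preceq H_l\preceq(1+\epsilon)H.\tag{12}$$
By the implicit function theorem, $\sigma_l$ is $C^1$ and $V_l$ is $C^2$ away from $0$. The Hessians $\nabla^2V_l$ and $\nabla^2N$ are the Schur complements of $H_l$ and $H$ onto the $u$ variables. Schur complements preserve the order in (12), so $V_l$ is $\epsilon$-round. This proves (G2).

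Let the indices $1$ and $2$ denote the blocks $u$ and $(w,v)$. Then (12) also gives
$$D\sigma_l=-(H_l)_{22}^{-1}(H_l)_{21}=D\sigma+O(\epsilon).$$
So, taking first $\epsilon$ and then $\eta$ small, we have for all $l$ and $t$
$$|v_l(e^{\mathrm it})|\ge0.9|\rho|,\qquad \frac d{dt}\arg v_l(e^{\mathrm it})\ge0.9M.$$

At the minimizer of $\Phi_L$ with $u_L=e^{\mathrm it}$, we have $u_{l-1}=v_l(u_l)$. Each $v_l$ is homogeneous of degree one. Therefore
$$\left|\frac{du_0}{dt}\right|\ge|u_0|\,\frac{d\arg u_0}{dt}\ge(0.81M|\rho|)^L\ge4^L.$$
It follows that $\|d\pi/dt\|_p\ge V_0(du_0/dt)^{1/p}\ge4^L/2$, which is (G3).

Finally, all $u_l$ are nonzero. So every copy of $\tilde G$ has a positive definite Hessian at the minimizer, and (G1) follows. ∎

We now prove part 1 of Theorem 3.1. Apply Lemma 3.4 with $\epsilon=\epsilon_0$, and Lemma 3.2 with $\delta=2^{-L}$ and $L$ large. Both the step length and the decrease of the gap are at most $C2^{-L}$.

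The map $T$ has $O(L)$ rows. Given a large $k$, we take $L$ proportional to $k$ and add zero rows to reach exactly $k$. The range of $T$ is described by requiring that each group of coordinates lie in the range of a fixed rational matrix, and that consecutive groups agree on their common variable $u_l$. Thus all data other than $\delta$ come from a fixed finite set of rationals, and the encoding length is $O(k^2)$. ∎

**Remark.** By (8), the primal path for $\frac12\le\mu\le1$ has $\ell_p$-length $2^{\Omega(k)}$, although it lies in an $\ell_p$-ball of radius $C$.

### 3.5 Proof of Theorem 3.1 for $p=p_*$

Relations (9) and (10) hold for every $p>2$. Let $f_K$ minimize $\mathbb E|f|^p$ among real trigonometric polynomials of degree at most $K$ with $\hat f_1=1$. Comparison with $f_K^*$, together with (10), gives $f_K\to f^*$ in $L_p$.

For $p=p_*$ we have $(1-\theta)p=1$. So $|(f^*)'|^p$ behaves like $1/|\cos\tau|$ near the zeros of the cosine, and is not integrable. By weak compactness in $L_p$, it follows that $\mathbb E|f_K'|^p\to\infty$.

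On these polynomials, the function $\mathbb E|f|^p/\mathbb E|f_K|^p$ has a positive definite Hessian away from $0$. Its minimum subject to $\hat f_1=u$ is $N(u)$. For $u=e^{\mathrm it}$ the minimizer is $f_K(\cdot+t)$.

Fix $K$ and approximate this function in $C^2$ by power sums, as above. By the implicit function theorem, the value functions converge in $C^2$ and the minimizers in $C^1$ near the unit circle. In particular, uniformly in $t$,
$$\left\|\frac d{dt}\pi(e^{\mathrm it})\right\|_p^p\longrightarrow\frac{\mathbb E|f_K'|^p}{\mathbb E|f_K|^p}.$$
Thus $(\epsilon_0,S)$-gears exist for every $S$. Apply Lemma 3.2 with $\delta=S^{-1/2}$ and $S$ large. ∎

### 3.6 Proof of Theorem 3.2

#### 3.6.1 Relations on the central path

Write $\mu=e^{t/\sqrt n}$ and use dots for $d/dt$. Then $\Delta\mathbf x=\sqrt n\,\dot{\mathbf x}$ and $\Delta\mathbf z=\sqrt n\,\dot{\mathbf z}$. For each block define
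$$\bar\xi=\frac{\bar{\mathbf x}}{x_0},\qquad \xi_0=(1-\|\bar\xi\|_p^p)^{1/p},\qquad \zeta=\phi(\xi),\qquad R=\xi_0^{-p},\qquad \gamma=\ln\frac{x_0\xi_0}{\sqrt\mu}.$$
Thus $\|\xi\|_p=\|\zeta\|_q=\xi^T\zeta=1$. By Lemma 3.1,
$$\mathbf x=\frac{\sqrt\mu\,e^{\gamma}}{\xi_0}\,(1,\bar\xi),\qquad \mathbf z=\frac{\sqrt\mu\,e^{-\gamma}}{\zeta_0}\,(1,-\bar\zeta).\tag{13}$$
Below, $\sum_i$ is the sum over blocks, with the block index suppressed.

**Lemma 3.5** *Except at finitely many $t$,*
$$\sum_i\left(R\,\dot\xi^T\dot\zeta+\dot\gamma^2\right)=\frac14.\tag{14}$$
*In each block, $\gamma$ and $\ln\xi_0$ are $\frac12$-Lipschitz. For all $a$ and $b=a+h$ with $h>0$,*
$$\frac{h^2}4\le e^{ph/2}\sum_i\left[R(a)\,(\xi(b)-\xi(a))^T(\zeta(b)-\zeta(a))+(\gamma(b)-\gamma(a))^2\right].\tag{15}$$

**Proof:** In each block put
$$D(a,b)=1-\xi(a)^T\zeta(b),\qquad R(a,b)=\frac{e^{\gamma(a)-\gamma(b)}}{\xi_0(a)\zeta_0(b)}.$$
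Hölder's inequality gives $D\ge0$, and
$$D(a,b)+D(b,a)=(\xi(b)-\xi(a))^T(\zeta(b)-\zeta(a)).$$
By (13), in each block,
$$\frac{\mathbf x(a)^T\mathbf z(b)}{\sqrt{\mu(a)\mu(b)}}=e^{\gamma(a)-\gamma(b)}+R(a,b)D(a,b).$$
For the full vectors, feasibility gives $(\mathbf x(b)-\mathbf x(a))^T(\mathbf z(b)-\mathbf z(a))=0$. Combining the last two relations,
$$\sum_i\left[R(a,b)D(a,b)+R(b,a)D(b,a)+4\sinh^2\frac{\gamma(b)-\gamma(a)}2\right]=4n\sinh^2\frac h{4\sqrt n}.\tag{16}$$
Dividing by $h^2$ and letting $h\to0$ proves (14).

Every product $\dot\xi_j\dot\zeta_j=(p-1)|\xi_j|^{p-2}\dot\xi_j^2$ is nonnegative, and $R\dot\xi_0\dot\zeta_0=(p-1)(\dot\xi_0/\xi_0)^2$. So (14) gives the Lipschitz bounds. These imply that $R(a,b)$ and $R(b,a)$ are at most $e^{ph/2}R(a)$. Now (15) follows from (16) and the inequalities $y^2\le4\sinh^2(y/2)\le e^{|y|}y^2$. ∎

**Lemma 3.6** *Let $\Lambda^p=\sum_iR\,\|\dot\xi\|_p^p$. Except at finitely many $t$, we have $\sqrt n\,\alpha(\mu)\ge c/(1+\Lambda)$.*

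**Proof:** By (13) and Lemma 3.5, $|\dot x_0/x_0|$ and $|\dot z_0/z_0|$ are at most $(p+1)/2$. Let $0<h\le1/(p+1)$. In each block, $\mathbf x-h\dot{\mathbf x}$ is then a positive multiple of $(1,\bar\xi-h_1\dot{\bar\xi})$ for some $h_1\in(0,2h]$. Likewise $\mathbf z-h\dot{\mathbf z}$ is a positive multiple of $(1,-\bar\zeta+h_2\dot{\bar\zeta})$ for some $h_2\in(0,2h]$.

We have $\|\bar\xi\|_p^p=\|\bar\zeta\|_q^q=1-1/R$, and the derivative of this quantity has absolute value at most $p/(2R)$. By (1) and (14),
$$R\left(\|\bar\xi-h_1\dot{\bar\xi}\|_p^p-1\right)\le-1+ph+Ch^2+Ch^p\Lambda^p.$$
If $\zeta_j=0$, then $\dot\zeta_j=0$. Otherwise $|\zeta_j|^{q-2}\dot\zeta_j^2=\dot\xi_j\dot\zeta_j/\theta$. So (2) and (14) give
$$R\left(\|\bar\zeta-h_2\dot{\bar\zeta}\|_q^q-1\right)\le-1+ph+Ch^2.$$
Both right sides are negative for $h=c/(1+\Lambda)$. ∎

It remains to bound the average of $\Lambda^p$. Identity (14) alone does not do this, because its weights $|\xi_j|^{p-2}$ can vanish. We use (15) at all scales $h$.

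#### 3.6.2 Counting level crossings

Let $\omega(y)=y-1-\ln y$, so that $\omega\ge0$ and $\int_0^1\omega=\frac12$. Define
$$g(r)=\int_0^1\left(|1+ry|^{\theta-1}+|1-ry|^{\theta-1}\right)\omega(y)\,dy.$$

**Lemma 3.7** *Let $\xi$ and $\zeta=\phi(\xi)$ be tame scalar functions on $\mathbb R$. Let $W>0$ be a function with $\ln W$ $K$-Lipschitz. Then for $h>0$,*
$$\int W(a)\,(\xi(a+h)-\xi(a))(\zeta(a+h)-\zeta(a))\,da\le e^{Kh}h^2\int_{\zeta\ne0}W\,\dot\xi\dot\zeta\;g\!\left(h|\dot\zeta/\zeta|\right)dt.$$

**Proof:** For $s_1<s_2$,
$$(\psi(s_2)-\psi(s_1))(s_2-s_1)=\iint_{s_1<\lambda<\nu<s_2}\left(\psi'(\lambda)+\psi'(\nu)\right)d\lambda\,d\nu.\tag{17}$$
Fix $\lambda<\nu$. A *passage* is a bounded component $I$ of $\{t:\lambda<\zeta(t)<\nu\}$ at whose endpoints $\zeta$ takes different values. If both levels lie strictly between $\zeta(a)$ and $\zeta(a+h)$, then $[a,a+h]$ contains a passage.

Since $\int_I|\dot\zeta|\ge\nu-\lambda$, the set of $a$ for which $[a,a+h]$ contains a given passage $I$ has measure
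$$(h-|I|)_+\le\int_I\left(\frac{h|\dot\zeta|}{\nu-\lambda}-1\right)_+dt.$$
For these $a$ and all $t\in I$ we have $W(a)\le e^{Kh}W(t)$. Distinct passages are disjoint. By (17) and Tonelli's theorem, the left side of the lemma is therefore at most
$$e^{Kh}\int W(t)\iint_{\lambda<\zeta(t)<\nu}\left(\psi'(\lambda)+\psi'(\nu)\right)\left(\frac{h|\dot\zeta(t)|}{\nu-\lambda}-1\right)_+d\lambda\,d\nu\,dt.$$

Put $r=h|\dot\zeta(t)|$. If one level is at distance $ry$ from $\zeta(t)$, with $0<y<1$, then integration over the other level gives $\int_{ry}^r(r/s-1)\,ds=r\omega(y)$. Hence the inner double integral equals
$$r^2\int_0^1\left(\psi'(\zeta+ry)+\psi'(\zeta-ry)\right)\omega(y)\,dy.$$
For $\zeta\ne0$ this is $h^2\dot\xi\dot\zeta\,g(r/|\zeta|)$. On the set $\{\zeta=0\}$ we have $r=0$ almost everywhere, so that set contributes nothing. ∎

**Lemma 3.8** *Let $0<\sigma<\theta$. For every $r\ge0$, the integral*
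$$\Gamma(r)=\int_r^\infty(1-g(h))\,h^{-1-\sigma}\,dh$$
*converges absolutely and is positive.*

**Proof:** Let $f(h)=2-|1+h|^{\theta-1}-|1-h|^{\theta-1}$. It is $O(h^2)$ at $0$, integrable near $1$, and bounded at infinity. Since $1-g(h)=\int_0^1f(hy)\omega(y)\,dy$, we obtain absolute convergence and
$$\Gamma(r)=\int_0^1\omega(y)\,y^\sigma\int_{ry}^\infty f(h)h^{-1-\sigma}\,dh\,dy.$$
It suffices to show that every inner integral is positive.

By convexity, $f<0$ on $(0,1)$. On $(1,\infty)$ it increases from $-\infty$ to $2$. So it changes sign exactly once, at some $h_0$. Substituting $1/h$ for $h$ gives
$$\theta\int_{1/s}^\infty f(h)h^{-1-\theta}\,dh=2\psi(s)-\psi(s+1)-\psi(s-1),$$
which tends to $0$ as $s\to\infty$. Hence
$$\int_0^\infty f(h)h^{-1-\sigma}\,dh=\int_0^\infty f(h)h^{-1-\theta}\left(h^{\theta-\sigma}-h_0^{\theta-\sigma}\right)dh>0.$$
Since $f$ is first negative and then positive, every tail of this integral is positive too. ∎

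#### 3.6.3 The average step length

Let $2<p<p_*$, so that $\sigma=p-2$ lies in $(0,\theta)$. Fix $t_0$ and let $\chi(t)=e^{-|t-t_0|}$, whose integral is $2$.

Consider triples consisting of a block $i$, a coordinate $j$ of that block, and a time $t$. Give them the measure
$$d\mathfrak m=\chi R\,\dot\xi_j\dot\zeta_j\,dt,$$
which is finite by (14). Put $r=|\dot\zeta_j/\zeta_j|$. Then $0<r<\infty$ almost everywhere for $\mathfrak m$.

Multiply (15) by $\chi(a)/h^2$ and integrate over $a$. Apply Lemma 3.7 to every coordinate, with $W=\chi R$ and $K=1+p/2$. For the remaining terms, Cauchy–Schwarz gives
$$\int\chi(a)(\gamma(a+h)-\gamma(a))^2\,da\le e^hh^2\int\chi\dot\gamma^2\,dt.$$
The result is
$$\tfrac12e^{-(p+1)h}\le\int g(hr)\,d\mathfrak m+\sum_i\int\chi\dot\gamma^2\,dt.$$
By (14), the right side equals $\frac12$ when $g$ is replaced by $1$. Therefore
$$\int(1-g(hr))\,d\mathfrak m\le\tfrac12\left(1-e^{-(p+1)h}\right).$$

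Integrate against $h^{-1-\sigma}dh$ over $h\ge\epsilon>0$. Both measures are finite and $g\ge0$, so the order of integration may be exchanged. Since $0<\sigma<1$, we get
$$\int r^\sigma\,\Gamma(\epsilon r)\,d\mathfrak m\le C$$
with $C$ independent of $\epsilon$. By Lemma 3.8 the integrand is nonnegative and $\Gamma(0)>0$. Fatou's lemma now gives $\int r^\sigma d\mathfrak m\le C$.

Where $\xi_j\ne0$ we have
$$\dot\xi_j\dot\zeta_j\,r^{p-2}=(p-1)^{p-1}|\dot\xi_j|^p,$$
and $\dot\xi_j=0$ almost everywhere on $\{\xi_j=0\}$. Thus $\int\chi\Lambda^p\,dt\le C$ for every $t_0$. Covering an interval $I$ by unit intervals and using Lemma 3.6, we conclude that
$$\int_I\left(\sqrt n\,\alpha\right)^{-p}dt\le C(1+|I|).\tag{18}$$
Since $dt=\sqrt n\,d\mu/\mu$, the case $|I|\ge1$ is Theorem 3.2. ∎

### 3.7 Proof of Corollary 3.1

For part 1, each iteration starting in $[\frac12,1]$ lowers $\mu$ by at most $2^{-ck}$.

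For part 2, put $t_l=\sqrt n\ln\mu_l$ and $h_l=\sqrt n\,\alpha(\mu_l)$, and let $\mathbf E$ denote expectation. Given $t_l$, the variable $t_{l+1}$ lies in $[t_l-h_l,\,t_l-h_l/4]$ and has density at most $4/h_l$. In particular, it almost surely avoids the points of nondifferentiability. By (18),
$$\mathbf E\left[h_{l+1}^{-p}\mid t_l\right]\le C(1+1/h_l).$$
By Jensen's inequality, $b_l=1+\mathbf E\,h_l^{-p}$ satisfies $b_{l+1}\le Cb_l^{1/p}$. Hence $b_l\le C$ for all $l\ge l_0$, where $l_0\le C\ln\ln(3/\alpha(\mu_0))$.

Let $\tau=\sqrt n\ln(1/\epsilon)$. Suppose that the $m$ iterations starting at $l_0$ do not reach the target. Then their values $h_l$ sum to at most $4\tau$, so the mean of their values $h_l^{-p}$ is at least $(m/(4\tau))^p$. By Markov's inequality, this event has probability at most $\min\{1,C(\tau/m)^p\}$. Summing over $m$ bounds the expected number of iterations by $l_0+C(1+\tau)$. ∎
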